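Claude

*Autonomous unpublished manuscript*

*Research article*

# Domain stability and convergence of the stochastic adaptive moments method for linear hyperspectral unmixing

**Abstract:** The minimum-volume model of linear hyperspectral unmixing (LHU) is infinite on singular matrices. Zhang and Xu proved that the stochastic adaptive moments method (SADAM) converges on this model if the iterates stay away from singularity, the gradients stay bounded, and a tracking error is summable. We replace these hypotheses by conditions on the input. Suppose that the data have full rank, the decay rates satisfy $\rho_1^2<\rho_2$, and the batch sizes $b_k$ are nondecreasing, with $(1-\rho_2)/b_k$ eventually below a threshold. We treat two regimes of square-summable, nonsummable step sizes $\tau_k$: polynomial schedules of small scale, and schedules of any scale whose decay exponents are drawn independently from an arbitrarily short interval. In both regimes, the iterates almost surely stay in a compact set of nonsingular matrices. The weighted sum of squared gradient norms is at most a finite random constant plus a multiple of $(1-\rho_2)^2\sum_k\tau_k/b_k^4$, and the gradient tends to zero if $b_k\to\infty$. An example gives a matching lower bound for large batches.

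**Keywords:** linear hyperspectral unmixing; stochastic adaptive moments method; log-determinant; domain stability; convergence rate

**Mathematics Subject Classification:** 65K10, 90C15, 90C30

## 1. Introduction

Linear hyperspectral unmixing (LHU) recovers the spectra of pure materials from pixels that contain mixtures of them [2]. After dimensionality reduction, the pixels form a matrix $Y=[y_1,\dots,y_n]\in\mathbb R^{p\times n}$, and the unknown is the inverse $Q$ of the endmember matrix. Let $\mathcal S_p$ be the probability simplex and let $\lambda>0$. The model of [1, 3] minimizes

$$\varphi(Q)=h(Q)-\mu\log|\det Q|,\qquad h(Q)=\frac1{2n}\sum_{i=1}^n\operatorname{dist}^2(Qy_i,\mathcal S_p),\qquad \mu=\frac\lambda n, \tag{1.1}$$

over $\Omega=\{Q\in\mathbb R^{p\times p}:\det Q\ne0\}$.

Zhang and Xu [1] solve (1.1) by the stochastic adaptive moments method (SADAM), a mini-batch form of Adam [4]. Their Theorem 4.1 gives $\sum_k\tau_k\mathbb E\|\nabla\varphi(Q^k)\|_F^2<\infty$, and almost sure convergence of the gradient under further pathwise bounds. It assumes smoothness along the iterates, bounded stochastic gradients, and a summable tracking error. The first two assumptions presuppose that the method avoids the singular matrices. The third excludes every fixed incomplete batch when $p\ge2$ (Remark 4.1).

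Other results do not supply these assumptions. Huang et al. [5] handle the log-determinant for a deterministic method with line search. Adam can fail on convex problems [6]. Under global smoothness it reaches a neighborhood of stationarity for large batches [7] or large $\rho_2$ [8]. Its limit sets are described by a mean vector field, provided that the iterates are bounded [9, 10]. Dereich, Do and Jentzen [11] prove boundedness and a bias of order $(1-\rho_2)/b$ for large batch size $b$, but for strongly convex losses. The analyses [12, 13] let the curvature grow like a power of the gradient norm strictly below two. Model (1.1) lies outside that range: at $Q=\operatorname{diag}(t,1,\dots,1)$ with $t\to0$, the gradient has order $1/t$ and the curvature has order $1/t^2$.

This paper makes three contributions. All of them assume $\rho_1^2<\rho_2$ and nonsummable steps $\tau_k\le a(k+2)^{-\gamma}$ with $\gamma>1/2$.

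First, we prove that SADAM keeps away from the singular matrices, whatever batches it draws. This holds surely when $a$ is small. It also holds for every $a$, with probability one, when the decay exponents are drawn independently from a short interval (Theorem 3.1). In the second case the early steps may jump across the singular set.

Second, in these two regimes we prove boundedness and convergence with no hypothesis on the trajectory (Theorem 4.1). We need data of full rank and nondecreasing batch sizes with $(1-\rho_2)/b_k$ eventually small. Fixed batches are covered. For small $a$, the summability conclusion of [1] follows from $\sum\tau_k/b_k^4<\infty$, whereas the assumptions of [1] force $\sum\tau_k/b_k<\infty$ for incomplete batches and $p\ge2$.

Third, for every $p\ge3$ we give data on which the term $(1-\rho_2)^2\sum\tau_k/b_k^4$ in our bound is attained, up to a constant, for large batches (Theorem 5.1).

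Several ideas come from earlier work. The bound on the Adam direction and the device of freezing the iterate appear in [9]. Comparing the denominator with its mean is central to [8]. Confining the iterates by induction is in the spirit of [12], and our use of critical values follows [15]. Random step sizes are used for Adam in [14], to treat nonsmooth losses. To our knowledge, the moving-scale barrier in Lemma 3.1 and the escape argument in Theorem 3.1 are new.

Section 2 recalls SADAM. Section 3 proves domain stability, and Section 4 contains the convergence analysis. Section 5 gives the examples, and Section 6 concludes.

We use the following notation. The norms $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the Frobenius, spectral and largest-entry norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The projection onto $\mathcal S_p$ is $\Pi$. We write $x_+=\max\{x,0\}$, $R(Q)=1+\|Q\|_F$ and $R_k=R(Q^k)$.

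## 2. The stochastic adaptive moments method (SADAM)

For a batch $B$ of pixel indices, put

$$g_B(Q)=\frac1{|B|}\sum_{i\in B}\big(Qy_i-\Pi(Qy_i)\big)y_i^\top-\mu Q^{-\top}.$$

The full batch gives $\nabla\varphi(Q)$. Let $A=\max_i\max\{\|y_i\|_2,\|y_i\|_2^2\}$. The averaged term is $A$-Lipschitz in $Q$, and

$$\|g_B(Q)+\mu Q^{-\top}\|_F\le A\,R(Q). \tag{2.1}$$

**Algorithm 1.** SADAM [1, Algorithm 2]. Set $H^0=G^0=\hat G^0=0$. For $k=0,1,\dots$, perform the following steps, with entrywise operations.

1. Draw $B_k$ and set $g^k=g_{B_k}(Q^k)$.
2. Set $H^{k+1}=\rho_1H^k+(1-\rho_1)g^k$ and $G^{k+1}=\rho_2G^k+(1-\rho_2)g^k\odot g^k$.
3. Set $\hat H^{k+1}=H^{k+1}/(1-\rho_1^{k+1})$ and $\hat G^{k+1}=G^{k+1}/(1-\rho_2^{k+1})$.
4. Set $d^k=\hat H^{k+1}/\sqrt{\hat G^{k+1}+\delta}$ and $Q^{k+1}=Q^k-\tau_kd^k$.

The next assumption is in force throughout.

**Assumption 2.1** (Parameters). *We have $Q^0\in\Omega$, $\delta>0$ and $0\le\rho_1<\sqrt{\rho_2}<1$. For some $a>0$ and $\gamma\in(1/2,1]$,*

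$$0<\tau_k\le a_k:=a(k+2)^{-\gamma},\qquad \sum_k\tau_k=\infty.$$

This includes the values $(\rho_1,\rho_2)=(0.82,0.99)$ and the schedule $\tau_0/(k+1)^\gamma$ of [1], with $a=2\tau_0$. Define

$$\kappa=1-\rho_2,\qquad \Gamma=(1-\rho_1^2/\rho_2)^{-1/2},\qquad D=\Gamma/\sqrt\kappa,$$

$$\alpha_{k,j}=\frac{(1-\rho_1)\rho_1^{k-j}}{1-\rho_1^{k+1}},\qquad \beta_{k,j}=\frac{\kappa\rho_2^{k-j}}{1-\rho_2^{k+1}}\qquad(0\le j\le k).$$

Both families of weights sum to one. We omit the index $k$ when it is fixed. For $x\in\mathbb R^{k+1}$, let

$$\|x\|_\beta^2=\sum_j\beta_jx_j^2,\qquad m(x)=\sum_j\alpha_jx_j,\qquad w(x)=\sqrt{\|x\|_\beta^2+\delta},\qquad d(x)=\frac{m(x)}{w(x)}.$$

Each entry of $d^k$ equals $d(x)$, where $x$ lists that entry of $g^0,\dots,g^k$. For $0\le r\le k+1$, the definitions give

$$\sum_{j<r}\beta_{k,j}\le\rho_2^{k+1-r},\qquad \sum_{j<r}\beta_{k,j}\,g^j\odot g^j\le\rho_2^{k+1-r}\hat G^r. \tag{2.2}$$

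**Lemma 2.1** (Direction estimates). *For all $x,x'\in\mathbb R^{k+1}$ and $c\in\mathbb R$, we have $|d(x)|\le D$ and*

$$w(x')\,|d(x)-d(x')|\le2D\|x-x'\|_\beta, \tag{2.3}$$

$$c\,d(x)\ge|c|-D\big(2\|x-c\mathbf 1\|_\beta+\sqrt\delta\big). \tag{2.4}$$

*Proof.* Since $\alpha_j\le\rho_1^{k-j}$ and $\beta_j\ge\kappa\rho_2^{k-j}$, we have $\sum_j\alpha_j^2/\beta_j\le D^2$. The Cauchy–Schwarz inequality gives $|m(x)|\le D\|x\|_\beta$, and hence $|d(x)|\le D$. The other two bounds follow from the identities

$$w(x')\big(d(x)-d(x')\big)=\big(w(x')-w(x)\big)d(x)+m(x-x'),$$

$$|c|\,d(x)-c=\big(|c|-w(x)\big)d(x)+m(x-c\mathbf 1).\qquad\square$$

In particular $\|d^k\|_F\le pD$. As long as the method is defined, it follows that

$$R_k\le\bar R_k:=R_0+pD\sum_{j<k}a_j,\qquad \omega_k:=\sup_{j\ge k}a_j\bar R_j=O(k^{1-2\gamma}\log k). \tag{2.5}$$

## 3. Domain stability of SADAM

In this section the batches are arbitrary. We measure the current and the remembered closeness to singularity by

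$$J_k=\max\big\{\|(Q^k)^{-1}\|_2,\ \mu^{-1}\|\hat G^k\|_{\max}^{1/2}\big\}.$$

The next lemma keeps the smallest singular value above a multiple of a scale $t_k$, which may move at unit speed.

**Lemma 3.1** (Moving-scale barrier). *There are $\varepsilon\in(0,1/2]$ and $K\ge1$, depending only on $p,\rho_1,\rho_2$, with the following property. Let $Q^0,\dots,Q^{k_0}\in\Omega$. Suppose that positive numbers $t_k$ satisfy $J_{k_0}\le1/t_{k_0}$ and, for $k_0\le k<N$,*

$$\tau_k\le\varepsilon t_k,\qquad |t_{k+1}-t_k|\le\tau_k,\qquad t_k(AR_k+\sqrt\delta)\le\mu. \tag{3.1}$$

*Then $Q^k\in\Omega$ and $J_k\le K/t_k$ for $k_0\le k\le N$.*

Condition (3.1) at index $k$ is used only after $Q^k\in\Omega$ has been shown. Thus $t_k$ may be defined from the iterates.

*Proof.* Put

$$x_*=12p^2D,\qquad \Lambda=1+p\log(1+x_*),\qquad K_0=e^\Lambda,\qquad K^2=1+\frac{4(K_0+1)^2}{1-\sqrt{\rho_2}}.$$

Choose an integer $\ell$ with $3K\rho_2^{\ell/2}\le1$. In this proof $C$ depends only on $p,\rho_1,\rho_2$, and $\varepsilon$ is taken small in terms of these constants.

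Let $\sigma_i$ be the singular values of $Q$, and define

$$\Psi(Q,t)=\frac12\sum_{i=1}^p\log\Big(1+\frac{t^2}{\sigma_i^2}\Big)=\frac12\log\det(Q^\top Q+t^2I)-\log|\det Q|.$$

Then

$$\log(t\|Q^{-1}\|_2)\le\Psi(Q,t)\le p\log(1+t\|Q^{-1}\|_2). \tag{3.2}$$

Moreover, $0\le\partial_t\Psi\le p/t$, and the matrix $\nabla_Q\Psi+Q^{-\top}=Q(Q^\top Q+t^2I)^{-1}$ has Frobenius norm at most $\sqrt p/(2t)$.

We show by induction that $\Psi_k:=\Psi(Q^k,t_k)\le\Lambda$. By (3.2), $\Psi_{k_0}\le\Lambda-1$. Assume the claim for $k_0\le j\le k$. For these $j$, (3.2) gives $\|(Q^j)^{-1}\|_2\le K_0/t_j$. If also $j<N$, then (2.1) and (3.1) give $\|g^j\|_{\max}\le\mu(K_0+1)/t_j$ and $|t_{j+1}/t_j-1|\le\varepsilon$. Require $\rho_2(1+\varepsilon)^2\le\sqrt{\rho_2}$. Then (2.2) yields

$$\frac{t_j^2\|\hat G^j\|_{\max}}{\mu^2}\le1+4(K_0+1)^2\sum_{i\ge0}\rho_2^{i/2}=K^2.$$

Hence $J_j\le K/t_j$ for $k_0\le j\le k$, and it suffices to complete the induction.

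Let $k<N$ and $k_0\le j\le k$. For small $\varepsilon$, every matrix on the segment from $Q^j$ to $Q^{j+1}$ has an inverse of norm at most $2K_0/t_j$. In particular $Q^{k+1}\in\Omega$. Between $(Q^j,t_j)$ and $(Q^{j+1},t_{j+1})$, the first and second derivatives of $\Psi$ are bounded by $C/t_j$ and $C/t_j^2$. Therefore $|\Psi_{j+1}-\Psi_j|\le C\varepsilon\le1/\ell$, and Taylor's formula gives

$$\Psi_{k+1}-\Psi_k\le\tau_k\Big[\langle(Q^k)^{-\top},d^k\rangle+\frac{p^{3/2}D/2+p+C\varepsilon}{t_k}\Big]\le\tau_k\Big[\langle(Q^k)^{-\top},d^k\rangle+\frac{3p^2D}{t_k}\Big]. \tag{3.3}$$

If $k<k_0+\ell$ or $\Psi_k\le\Lambda-1$, the bound on the increments already gives $\Psi_{k+1}\le\Lambda$. Otherwise $k\ge k_0+\ell$, and $t_k\|(Q^k)^{-1}\|_2>x_*$ by (3.2).

In this remaining case, fix an entry. Let $c$ be that entry of $-\mu(Q^k)^{-\top}$, and let $x_j$ be that entry of $g^j$. For $k-\ell\le j\le k$ and small $\varepsilon$, we have $t_k/2\le t_j\le2t_k$ and

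$$|x_j-c|\le\frac\mu{t_j}+\mu\|(Q^j)^{-1}-(Q^k)^{-1}\|_2\le\frac{(2+C\ell\varepsilon)\mu}{t_k}\le\frac{3\mu}{t_k}.$$

By (2.2), the indices $j<k-\ell$ contribute at most $\rho_2^{\ell/2}\cdot3K\mu/t_k\le\mu/t_k$ to $\|x-c\mathbf 1\|_\beta$. This norm is therefore at most $4\mu/t_k$. Since $\sqrt\delta\le\mu/t_k$, (2.4) gives $c\,d(x)\ge|c|-9D\mu/t_k$. Summing over the entries, we obtain

$$-\langle(Q^k)^{-\top},d^k\rangle\ge\|(Q^k)^{-1}\|_2-\frac{9p^2D}{t_k}\ge\frac{3p^2D}{t_k}.$$

By (3.3), $\Psi_{k+1}\le\Psi_k\le\Lambda$. $\square$

Let $\theta=\min\{\mu/(A+\sqrt\delta),\,1/(pD)\}$. We say that the *stability test* holds at $k$ if $Q^0,\dots,Q^k\in\Omega$ and

$$a_kJ_k\le\varepsilon,\qquad \omega_k\le\varepsilon\theta. \tag{3.4}$$

The second inequality holds for all large $k$ by (2.5).

**Proposition 3.1** (One successful test suffices). *If the test holds at $k_0$, then for every choice of later batches and all $k\ge k_0$,*

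$$Q^k\in\Omega,\qquad \|(Q^k)^{-1}\|_2\le K\max\{J_{k_0},\,R_k/\theta\}. \tag{3.5}$$

*The test holds in each of the following cases.*

1. *It holds at $k_0=0$ if $a\le a_*$, where $a_*>0$ depends only on $Y,\lambda,\delta,\rho_1,\rho_2,\gamma,Q^0$.*
2. *It holds at all large $k$ on every infinite run with $a_k\|g^k\|_F\to0$.*

*Proof.* Take $t_k=\min\{1/J_{k_0},\theta/R_k\}$. We have $\tau_k\le a_{k_0}\le\varepsilon/J_{k_0}$ and $\tau_kR_k\le\omega_{k_0}\le\varepsilon\theta$, so $\tau_k\le\varepsilon t_k$. Also $|t_{k+1}-t_k|\le\theta pD\tau_k\le\tau_k$ and $t_k(AR_k+\sqrt\delta)\le\mu$. Lemma 3.1 gives (3.5).

Case 1 follows from $J_0=\|(Q^0)^{-1}\|_2$ and $\omega_0\le a_0R_0+pD\sum_ja_j^2$. In case 2, (2.1) and (2.5) give $a_k\|(Q^k)^{-1}\|_2\to0$. Finally, $a_k^2\|\hat G^k\|_{\max}\le\sum_{j<k}\rho_2^{k-1-j}a_j^2\|g^j\|_F^2\to0$. $\square$

When $a$ is large, an iterate may land very near the singular set and leave a huge second moment behind. The next theorem shows that, for almost every schedule, this cannot go on forever.

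**Theorem 3.1** (Stability at every step scale). *Let $a>0$ and $1/2<\gamma<\gamma'\le1$. Let*

$$\tau_k=a(k+2)^{-\gamma_k},\qquad \gamma_0,\gamma_1,\dots\ \text{independent and uniform on }[\gamma,\gamma']. \tag{3.6}$$

*For every $Q^0\in\Omega$ and every fixed sequence of batches, the stability test almost surely holds at some $k$.*

*Proof.* Write $\tau_k=a_ke^{-L_kU_k}$, where $L_k=(\gamma'-\gamma)\log(k+2)$ and $U_k$ is uniform on $[0,1]$. Both $Q^k$ and $d^k$ are measurable with respect to $\mathcal G_k=\sigma(U_0,\dots,U_{k-1})$. If $Q^k\in\Omega$, then $\tau\mapsto\det(Q^k-\tau d^k)$ is a nonzero polynomial. Hence all iterates are nonsingular almost surely. Put

$$\rho=\sqrt{\rho_2},\qquad z_k=a_k\big|\operatorname{tr}\big((Q^k)^{-1}d^k\big)\big|,\qquad q_k=\big(\log(z_k/p)\big)_+.$$

Below, $C$ denotes deterministic constants independent of $k$ and of the integers $N$ and $M$.

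*Step 1: the numbers $z_j$ control $J_k$.* Fix an entry. Let $g_k$, $m_k$ and $w_k$ be that entry of $g^k$, $H^{k+1}$ and $\sqrt{G^{k+1}+(1-\rho_2^{k+1})\delta}$. Then $w_k^2=\rho_2w_{k-1}^2+\kappa(g_k^2+\delta)$, and so

$$\rho w_{k-1}\le w_k\le\rho w_{k-1}+g_k^2/w_k+\sqrt\delta.$$

Square the relation $\rho_1m_{k-1}=m_k-(1-\rho_1)g_k$ and divide by $w_k$. Since $\rho_1^2/\rho\le\rho$, we get

$$\frac{m_k^2}{w_k}+(1-\rho_1)^2\frac{g_k^2}{w_k}\le\rho\,\frac{m_{k-1}^2}{w_{k-1}}+2(1-\rho_1)\frac{g_km_k}{w_k}.$$

The matrix with entries $m_k/w_k$ is $d^k$ times a scalar in $(0,\kappa^{-1/2}]$. Let $W_k$ be the sum over all entries of $m_k^2/w_k+(1-\rho_1)^2w_k$. The last two displays give

$$W_k\le\rho W_{k-1}+C|\langle g^k,d^k\rangle|+C.$$

By (2.1) and (2.5), $a_k|\langle g^k,d^k\rangle|\le\mu z_k+C$. The entries of $|g^k|$ and $\sqrt{\hat G^k}$ are at most $CW_k$, so $J_k\le C(W_k+R_k)$. Therefore

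$$a_kJ_k\le C+C\sum_{j\le k}\rho^{k-j}z_j. \tag{3.7}$$

*Step 2: a large $z_k$ increases the determinant on average.* Let $\zeta_1,\dots,\zeta_p$ be the eigenvalues of $a_k(Q^k)^{-1}d^k$. Then

$$\frac{\det Q^{k+1}}{\det Q^k}=\prod_{i=1}^p\big(1-\zeta_ie^{-L_kU_k}\big),\qquad \max_i|\zeta_i|\ge z_k/p.$$

We use the inequality $|1-\zeta|\ge\big|1-|\zeta|\big|$, together with

$$\log|1-e^x|=x_++\log(1-e^{-|x|}),\qquad \int_{\mathbb R}\log(1-e^{-|x|})\,dx=-\frac{\pi^2}3.$$

These give

$$\mathbb E\Big[\log\Big|\frac{\det Q^{k+1}}{\det Q^k}\Big|\ \Big|\ \mathcal G_k\Big]\ge\int_0^1(q_k-L_ku)_+\,du-\frac{p\pi^2}{3L_k}\ge\frac{q_k}2\min\Big\{1,\frac{q_k}{L_k}\Big\}-\frac{p\pi^2}{3L_k}.$$

The same computation bounds the mean of the negative part of each increment. Since $\log|\det Q^N|\le p\log\bar R_N=O(\log N)$, all these variables are integrable. Summing over $k$ yields

$$\sum_{k<N}\mathbb E\big[q_k\min\{1,q_k/L_k\}\big]\le CN/\log N.$$

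Let $M\ge1$ be an integer, and let $N$ be so large that $L_N\ge M$. If $k<N$ and $q_k>M$, the minimum is at least $M/L_N$. Hence

$$\sum_{k<N}\mathbb E\big[q_k\mathbf 1_{\{q_k>M\}}\big]\le CN/M. \tag{3.8}$$

*Step 3: $a_kJ_k$ is often bounded.* Call $k$ *$M$-good* if $q_j\le M+(k-j)|\log\rho|/2$ for all $j\le k$. An index $j$ can violate this condition only if $q_j>M$, and it then does so for at most $Cq_j$ values of $k$. By (3.8), the expected fraction of indices $k<N$ that are not $M$-good is at most $C/M$.

By Fatou's lemma, the $M$-good indices have density zero with probability at most $C/M$. Thus, almost surely, they have positive upper density for some $M$. At an $M$-good index $k$ we have $z_j\le pe^M\rho^{-(k-j)/2}$ for $j\le k$. Then (3.7) gives $a_kJ_k\le C_M$, with a deterministic $C_M\ge1$.

*Step 4: escape.* Fix $M$ and an integer $r$ with $1+r\varepsilon/2\ge KC_M/\varepsilon$. For a large $k$, put $t=a_k/C_M$. Let $E_k$ be the event that $k$ is $M$-good and $\tau_j\in[\varepsilon t/2,\varepsilon t]$ for $k\le j<k+r$. For large $k$ this interval lies in the range of each of these $\tau_j$, so

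$$\mathbb P(E_k\mid\mathcal G_k)\ge\Big(\frac{\log2}{L_{k+r}}\Big)^r\mathbf 1_{\{k\text{ is }M\text{-good}\}}. \tag{3.9}$$

On $E_k$, apply Lemma 3.1 from time $k$ with $t_j=t+\sum_{i=k}^{j-1}\tau_i$. The last condition in (3.1) holds for large $k$ by (2.5), and the other hypotheses are immediate. We obtain

$$J_{k+r}\le\frac K{t(1+r\varepsilon/2)}\le\frac\varepsilon{a_k}.$$

So the test holds at $k+r$ if $E_k$ occurs and $k$ is large.

If the $M$-good indices have positive upper density, the right side of (3.9) has an infinite sum over some residue class modulo $r$. Lévy's form of the Borel–Cantelli lemma [16] states that adapted events occur infinitely often almost surely on the set where their conditional probabilities have an infinite sum. It applies on each residue class because $E_k\in\mathcal G_{k+r}$. Taking the union over $M$ completes the proof. $\square$

## 4. Convergence analysis of SADAM

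From now on the step sizes are fixed in advance and the batches are random. Let $\mathcal F_k=\sigma(B_0,\dots,B_{k-1})$.

**Assumption 4.1** (Data and sampling). *The matrix $Y$ has rank $p$. The batches are independent. Batch $B_k$ consists of $b_k$ indices drawn uniformly, either always with replacement or always without. The sizes $b_k$ are deterministic and nondecreasing.*

Put $\nu_k=1/b_k$, except that $\nu_k=0$ if $b_k=n$ and the sampling is without replacement. Let $\nu_\infty=\lim_k\nu_k$. We call a constant *structural* if it depends only on $Y,\lambda,\delta$. The symbols $c_0,C_0$ denote positive structural constants, which may change from line to line.

**Assumption 4.2** (Batch size and decay rates). *We have $\Gamma^4(1-\rho_2)\nu_\infty\le\nu_*$, where $\nu_*>0$ is the structural constant chosen in the proof of Proposition 4.1.*

This assumption holds if $\nu_k\to0$, and for every sufficiently large fixed batch. For a given $\rho_1$, it also holds with $b_k\equiv1$ when $\rho_2$ is close enough to one.

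**Lemma 4.1** (Objective and noise). *Under Assumption 4.1, the following hold.*

1. *The sublevel sets of $\varphi$ are compact subsets of $\Omega$, and $V:=(\varphi-\min\varphi+1)^{1/2}\ge c_0R$. There is a structural $V_*\ge1$ such that $\|\nabla\varphi\|_F\ge c_0R$ wherever $V\ge V_*$.*
2. *The function $\varphi$ has finitely many critical values.*
3. *For fixed $Q$, each entry $\xi$ of $g_{B_k}(Q)-\nabla\varphi(Q)$ has mean zero and a variance that is nonincreasing in $k$. Moreover,*
$$|\xi|\le C_0R(Q),\qquad \|\xi\|_{L^8}\le C_0R(Q)\sqrt{\nu_k},\qquad |\mathbb E\xi^3|\le C_0R(Q)^3\nu_k^2.$$

*Proof.* (1) Let $\lambda_Y>0$ be the least eigenvalue of $YY^\top/n$. Points of $\mathcal S_p$ have norm at most one. Hence

$$\varphi(Q)\ge\frac{\lambda_Y}4\|Q\|_F^2-\frac12-\mu p\log R(Q),\qquad \langle\nabla\varphi(Q),Q\rangle\ge\frac{\lambda_Y}2\|Q\|_F^2-\frac12-\mu p.$$

The first bound and $\varphi\ge-\mu\log|\det Q|$ give compactness and $V\ge c_0R$. By the second bound, $Q$ is bounded on the set $\{\|\nabla\varphi\|_F\le\lambda_YR/4\}$. By (2.1), so is $Q^{-1}$. Take $V_*$ larger than the supremum of $V$ on this set.

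(2) The map $\Pi$ is piecewise affine, so the critical set is semialgebraic. Every semialgebraic set is a finite union of connected smooth manifolds [17]. The $C^1$ function $\varphi$ is constant on each of them.

(3) The centered single-pixel terms are bounded by $2AR(Q)$. Hoeffding's inequality, which holds for both sampling rules [18], gives $\mathbb P(|\xi|>x)\le2\exp\big(-b_kx^2/(8A^2R(Q)^2)\big)$. This gives the $L^8$ bound, since $\xi=0$ when $\nu_k=0$.

With replacement and batch size $b$, the second and third moments are those of a single term multiplied by $1/b$ and $1/b^2$. Without replacement and for $n\ge3$, the factors are

$$\frac{n-b}{b(n-1)},\qquad \frac{(n-b)(n-2b)}{b^2(n-1)(n-2)}.$$

The first decreases in $b$, and the second is at most $b^{-2}$ in modulus. For $n\le2$ the batch is a single pixel or the whole data set. $\square$

The next lemma estimates the mean direction at a frozen iterate. Its first bound is used far from the stationary points, and its second bound near them.

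**Lemma 4.2** (Mean direction). *Let $k$ be so large that all $\beta_j\le2\kappa$. Let $X_0,\dots,X_k$ be independent, with common mean $c$ and nonincreasing variances $\sigma_j^2$. Put $\xi_j=X_j-c$, and suppose that for some $M>0$ and $\nu\in[0,1]$,*

$$|X_j|\le M,\qquad \|\xi_j\|_{L^8}\le M\sqrt\nu,\qquad |\mathbb E\xi_j^3|\le M^3\nu^2.$$

*Let $s=(\mathbb E\,w(X)^2)^{1/2}$, so that $\delta\le s^2\le M^2+\delta$. If a random vector $x$ satisfies $\|x-X\|_\beta\le e$ for a constant $e$, then*

$$c\,\mathbb Ed(x)\ge c^2/s-20\Gamma M(\kappa\nu)^{1/4}-4De, \tag{4.1}$$

$$\mathbb Ed(x)=\frac cs-\frac1{2\delta^{3/2}}\sum_j\alpha_j\beta_j\mathbb E\xi_j^3+O\big(\kappa|c|\nu+\kappa\nu^{5/2}+De\big). \tag{4.2}$$

*The implied constant depends only on $M$ and $\delta$.*

*Proof.* Write $m=m(X)$, $w=w(X)$ and $\chi=\min\{\sqrt\kappa,\sqrt\nu\}\le(\kappa\nu)^{1/4}$. The ratio $\alpha_j^2/\beta_j$ is nondecreasing in $j$. Chebyshev's sum inequality therefore gives $\sum\alpha_j^2\sigma_j^2\le\sum\beta_j\sigma_j^2$, and hence $\|m\|_{L^2}\le s$.

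We have $\operatorname{Var}(w^2)\le\sum\beta_j^2\mathbb EX_j^4\le2\kappa M^2s^2$ and $|w-s|\le|w^2-s^2|/s$. Also, both $w$ and $s$ are within $M\sqrt\nu$ of $\sqrt{c^2+\delta}$ in $L^2$. Together these facts give $\|w-s\|_{L^2}\le2M\chi$.

For (4.1) we may assume $c\ne0$. Let $E=\{w<|c|/2\}$ and $T=\sum\beta_j|X_j|$. Then $T\le w$, $\mathbb ET\ge|c|$ and $\operatorname{Var}T\le2\kappa\min\{M\,\mathbb ET,M^2\nu\}$. Chebyshev's inequality gives

$$\mathbb P(E)\le8\kappa\min\{M/|c|,\ M^2\nu/c^2\}.$$

Using also $\mathbb P(E)\le\mathbb P(E)^{1/2}$, we deduce that $D|c|\,\mathbb P(E)\le8\Gamma M\chi$. On $E$ we have $|c\,d(x)-cm/s|\le D|c|+|m|\le2D|c|$. Outside $E$, (2.3) gives

$$|c\,d(x)-cm/s|\le4De+2|m|\,|w-s|/s.$$

Since $\mathbb Em=c$, taking expectations proves (4.1).

For (4.2), replacing $x$ by $X$ costs at most $2De/\sqrt\delta$, by (2.3). Expand $v^{-1/2}$ at $v=s^2$ on $[\delta,\infty)$. This gives

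$$\mathbb Ed(X)=\frac cs-\frac1{2s^3}\sum_j\alpha_j\beta_j\big(2c\sigma_j^2+\mathbb E\xi_j^3\big)+O\big(\|m\|_{L^2}\|w^2-s^2\|_{L^4}^2\big).$$

The variable $w^2-s^2=\sum\beta_j(2c\xi_j+\xi_j^2-\sigma_j^2)$ is a sum of independent centered terms. Expanding its fourth power gives $\|w^2-s^2\|_{L^4}^2=O(\kappa(c^2\nu+\nu^2))$. Finally, use $\|m\|_{L^2}\le|c|+M\sqrt\nu$, $\sum\alpha_j\beta_j\le2\kappa$ and $s^{-3}=\delta^{-3/2}+O(c^2+\nu)$. $\square$

We freeze the iterate a logarithmic number of steps in the past. For large $k$, put

$$\ell_k=\Big\lceil\frac{4\log k}{|\log\rho_2|}\Big\rceil,\qquad k'=k-\ell_k,\qquad \eta_k=\ell_ka_k.$$

Then

$$\eta_k\bar R_k\to0,\qquad \sum_k\tau_k\eta_k<\infty,\qquad \sum_k\tau_k(\nu_{k'}-\nu_k)<\infty. \tag{4.3}$$

For the last claim, write $\nu_{k'}-\nu_k=\sum_{k'\le j<k}(\nu_j-\nu_{j+1})$. The total coefficient of each $\nu_j-\nu_{j+1}$ is $O(a_j\log j)$, which is bounded.

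**Lemma 4.3** (Lagged martingale sums). *Let $q\ge2$. For $k\ge k_1$, let $Z_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[Z_k\mid\mathcal F_{k'}]=0$ and $\sup_k\|Z_k\|_{L^q}<\infty$. Then $\sum\tau_kZ_k$ converges almost surely, and the supremum of the moduli of its partial sums belongs to $L^q$.*

*Proof.* Write $Z_k=\sum_{j=0}^{\ell_k}\Delta_{k,j}$, where $\Delta_{k,j}=\mathbb E[Z_k\mid\mathcal F_{k+1-j}]-\mathbb E[Z_k\mid\mathcal F_{k-j}]$. For fixed $j$, the terms $\tau_k\Delta_{k,j}$ with $\ell_k\ge j$ are martingale differences. By the inequalities of Doob and Burkholder [16], their sum converges almost surely, and its maximal function has $L^q$ norm $O\big((\sum_{k:\ell_k\ge j}a_k^2)^{1/2}\big)$. This bound decays geometrically in $j$, so we can sum over $j$. $\square$

Now fix $k_0$ and batches $B_0,\dots,B_{k_0-1}$ for which the stability test holds at $k_0$, and condition on them. Constants $c_1,C>0$ may depend on this history and on all parameters, but not on $k$ or on later batches. We consider $k\ge k_1$, where $k_1$ is deterministic and large. Put

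$$\bar g^k=\nabla\varphi(Q^{k'}),\qquad F^k=\mathbb E[d^k\mid\mathcal F_{k'}].$$

The iterates $Q^{k'},\dots,Q^{k+1}$ lie in a ball $\mathcal U_k$ of radius $C\eta_k$ about $Q^{k'}$. By (3.5) and (4.3), $\|Q^{-1}\|_2\le CR_{k'}$ on this ball. Consequently, for every batch $B$, the following bounds hold on $\mathcal U_k$:

$$\|g_B\|_F\le CR_{k'},\qquad \operatorname{Lip}(g_B)\le CR_{k'}^2,\qquad c_1R_{k'}\le V\le CR_{k'}. \tag{4.4}$$

**Proposition 4.1** (Gradient-related mean direction). *Under Assumptions 4.1 and 4.2, for $k\ge k_1$,*

$$\langle\bar g^k,F^k\rangle\ge c_0\|\bar g^k\|_F\qquad\text{if }V(Q^{k'})\ge V_*, \tag{4.5}$$

$$\langle\bar g^k,F^k\rangle\ge c_0\|\bar g^k\|_F^2-C_0\kappa^2\nu_{k'}^4-C\eta_k\qquad\text{if }V(Q^{k'})\le V_*+1. \tag{4.6}$$

*Proof.* Set $X^j=g_{B_j}(Q^{k'})$ for $k'\le j\le k$. For $j<k'$, define $X^j$ in the same way from fresh independent batches of size $b_{k'}$. Given $\mathcal F_{k'}$, Lemma 4.1 shows that each entry of these matrices satisfies the hypotheses of Lemma 4.2, with $\nu=\nu_{k'}$ and $M=\|\bar g^k\|_F+C_0R_{k'}$.

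Let $x$ list the same entry of $g^0,\dots,g^k$. All entries of these matrices are $O(\bar R_k)$, and $\rho_2^{\ell_k/2}\le k^{-2}$. By (2.2) and (4.4),

$$\|x-X\|_\beta\le CR_{k'}^2\eta_k+Ck^{-2}\bar R_k\le CR_{k'}^2\eta_k.$$

The sequence $\nu_k$ either is eventually constant or tends to zero. Hence $\kappa\nu\le\Gamma^4\kappa\nu\le\nu_*$ for large $k$.

Suppose $V(Q^{k'})\ge V_*$. By Lemma 4.1, both $R_{k'}$ and $\sqrt{M^2+\delta}$ are at most $C_0\|\bar g^k\|_F$. Summing (4.1) over the entries gives

$$\langle\bar g^k,F^k\rangle\ge\big(c_0-C_0\nu_*^{1/4}-C\eta_k\bar R_k\big)\|\bar g^k\|_F.$$

This proves (4.5) for a small structural $\nu_*$ and a large $k_1$.

Suppose $V(Q^{k'})\le V_*+1$. By compactness, $M$ can be replaced by a structural constant. Then (4.2) gives, for each entry,

$$c\,\mathbb Ed(x)\ge(c_0-C_0\nu_*)c^2-C_0\kappa\nu^2|c|-C\eta_k.$$

Decrease $\nu_*$ if necessary and apply Young's inequality to obtain (4.6). $\square$

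We can now state the main result. Let $\mathcal T$ be the event that the stability test holds at some index.

**Theorem 4.1** (Convergence of SADAM). *Suppose Assumptions 2.1, 4.1 and 4.2 hold. There is a structural constant $C_*$ such that the following statements hold almost surely on $\mathcal T$.*

1. *The iterates stay in a compact subset of $\Omega$, and $V(Q^k)\le V_*+1$ for all large $k$.*
2. *There is a finite random variable $\Xi$ such that, for all $N$,*
$$\sum_{k=0}^N\tau_k\|\nabla\varphi(Q^k)\|_F^2\le\Xi+C_*(1-\rho_2)^2\sum_{k=0}^N\tau_k\nu_k^4. \tag{4.7}$$
3. *If $\nu_k\to0$, at any rate, then $\varphi(Q^k)$ converges and $\nabla\varphi(Q^k)\to0$.*

*The event $\mathcal T$ has probability one in each of two regimes.*

*(A) The scale satisfies $a\le a_*$. In this regime also $\mathbb E\Xi<\infty$, and $\nu_k\to0$ implies $\mathbb E\|\nabla\varphi(Q^k)\|_F^2\to0$.*

*(B) The scale $a>0$ is arbitrary, and the steps are given by (3.6), for almost every sequence $(\gamma_k)$.*

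*Proof.* The event $\mathcal T$ is a countable union of initial histories. We condition on one of them, as above.

*Step 1: boundedness.* For a function $\Phi$, put $Z_k^\Phi=\langle\nabla\Phi(Q^{k'}),d^k-F^k\rangle$. If $\nabla\Phi$ is $L$-Lipschitz on $\mathcal U_k$, then

$$\Phi(Q^{k+1})-\Phi(Q^k)=-\tau_k\langle\nabla\Phi(Q^{k'}),F^k\rangle-\tau_kZ_k^\Phi+O(L\tau_k\eta_k). \tag{4.8}$$

Take $\Phi=V$ and write $V_k=V(Q^k)$. By (4.4), $\nabla V=\nabla\varphi/(2V)$ is bounded by $C$ and is $CR_{k'}$-Lipschitz on $\mathcal U_k$. Thus $|Z_k^V|\le C$ and $|V_{k+1}-V_k|\le C\tau_k$. By (4.3), the error in (4.8) is $o(\tau_k)$, uniformly over all runs.

If $V_k\ge V_*+1/2$, then $V_{k'}\ge V_*$. In that case (4.4), (4.5) and Lemma 4.1 give

$$V_{k+1}\le V_k-c_1\tau_k-\tau_kZ_k^V. \tag{4.9}$$

Let $r$ be the last index in $[k_1,k)$ with $V_r<V_*+1/2$. Summing (4.9) gives

$$V_k\le V_*+\frac12+C\tau_r+\Big|\sum_{r<j<k}\tau_jZ_j^V\Big|.$$

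If there is no such $r$, we sum from $k_1$ instead. Lemma 4.3 now shows that $\sup_kV_k$, and hence $\sup_kR_k$, has finite moments of all orders. Since $\sum\tau_k=\infty$ and $V\ge1$, inequality (4.9) almost surely cannot hold for all large $k$. Hence $r\to\infty$ and $\limsup_kV_k\le V_*+1/2$. This proves statement 1.

*Step 2: averaging.* Let $\Phi$ be one of $h$, $\varphi$ and $\Phi_*=\varphi+K_1(V-V_*)_+^3$, where $K_1>0$ is a constant. On $\mathcal U_k$, the gradient of $\Phi$ is bounded by $CR_{k'}^2$ and is $CR_{k'}^3$-Lipschitz. Define

$$S_N(\Phi)=\Phi(Q^N)+\sum_{k_1\le k<N}\tau_k\langle\nabla\Phi(Q^{k'}),F^k\rangle. \tag{4.10}$$

By (4.3), (4.8), Step 1 and Lemma 4.3, $S_N(\Phi)$ converges almost surely and $\sup_N|S_N(\Phi)|$ is integrable.

*Step 3: the summed bound.* We have $\nabla\Phi_*=\vartheta\nabla\varphi$, where $\vartheta=1+3K_1(V-V_*)_+^2/(2V)$. Along the iterates, $\|\nabla\varphi\|_F\le CV$. We can therefore choose $K_1$ so that $\vartheta\ge\|\nabla\varphi\|_F$ at every iterate with $V\ge V_*+1$. On $\{V\le V_*+1\}$ we have $\|\nabla\varphi\|_F\le C_0\le C_0\vartheta$.

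Apply (4.5) when $V_{k'}>V_*$. Apply (4.6) when $V_{k'}\le V_*$, in which case $\vartheta=1$. In both cases,

$$\langle\nabla\Phi_*(Q^{k'}),F^k\rangle\ge c_0\|\bar g^k\|_F^2-C_0\kappa^2\nu_{k'}^4-C\eta_k.$$

Insert this in (4.10) and use $\Phi_*\ge\min\varphi$. By (4.4), $\|\bar g^k\|_F^2$ differs from $\|\nabla\varphi(Q^k)\|_F^2$ by at most $CR_{k'}^3\eta_k$. By (4.3), replacing $k'$ by $k$ in both sums thus adds an integrable error. This proves (4.7), with $\Xi$ integrable given the initial history.

*Step 4: the limit.* Let $\nu_k\to0$, and put $u_k=\varphi(Q^k)+S_\infty(\varphi)-S_k(\varphi)$. Then $u_k-\varphi(Q^k)\to0$ and $u_{k+1}-u_k\to0$. By statement 1 and (4.6),

$$u_{k+1}-u_k=-\tau_k\langle\bar g^k,F^k\rangle\le-\tau_k\big(c_0\|\nabla\varphi(Q^k)\|_F^2-o(1)\big). \tag{4.11}$$

Let $I$ be a compact interval of positive length that contains no critical value. The gradient norm has a positive lower bound on the preimage of a slightly larger interval. So for large $k$, $u_k\in I$ implies $u_{k+1}<u_k$, and $u_k$ crosses $I$ upward only finitely often. There are finitely many critical values, so the bounded sequence $u_k$ converges.

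Suppose that $\|\nabla\varphi(Q^k)\|_F\ge2\zeta>0$ infinitely often. Eventually the gradient changes by at most $C\tau_k$ per step. After each such index, its norm therefore stays above $\zeta$ over a stretch whose steps sum to at least $c_1\zeta$. By (4.11), $u_k$ drops by a fixed amount on each late stretch. This contradicts convergence and proves statement 3.

*Step 5: the two regimes.* In regime (A), the test holds at $k_0=0$ by Proposition 3.1. No conditioning is needed, so $\mathbb E\Xi<\infty$. Mean-square convergence follows from statement 3 by dominated convergence, since $\|\nabla\varphi(Q^k)\|_F\le C\sup_jR_j$. In regime (B), the steps satisfy $a/(k+2)\le\tau_k\le a_k$. The claim then follows from Theorem 3.1 and Fubini's theorem. $\square$

**Corollary 4.1** (Iteration complexity). *Under the assumptions of Theorem 4.1, let $\tau_k=\tau_0/(k+1)^\gamma$ with $1/2<\gamma<1$ and $2\tau_0\le a_*$. Draw $I_N\in\{0,\dots,N\}$ independently of the run, with probabilities proportional to $\tau_k$. If $b_k\equiv b$, then*

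$$\mathbb E\|\nabla\varphi(Q^{I_N})\|_F^2\le\frac C{N^{1-\gamma}}+\frac{C_*(1-\rho_2)^2}{b^4}.$$

*If instead $\nu_k=O(k^{-s})$ with $s>(1-\gamma)/4$, then $\sum_k\tau_k\mathbb E\|\nabla\varphi(Q^k)\|_F^2<\infty$, and the left side is $O(N^{-(1-\gamma)})$.*

*Proof.* Take expectations in (4.7) and divide by $\sum_{k\le N}\tau_k$. $\square$

**Remark 4.1** (The tracking assumption). Let $p\ge2$, and let $v(Q)$ be the total variance of the single-pixel gradients of $h$. These matrices have rank at most one. At a stationary point their mean is $\mu Q^{-\top}$, which has rank $p$, so $v>0$ there. By Lemma 4.1, $v+\|\nabla\varphi\|_F^2\ge c_0$ on $\Omega$.

Conditioning on $\mathcal F_k$ shows that the first moment used in the $k$th update has mean-square tracking error at least $c_0(1-\rho_1)^2\nu_k\mathbb Ev(Q^k)$. Under our sampling rule, Assumption 4.4 and conclusion (4.12) of [1] therefore imply $\sum\tau_k\nu_k<\infty$. This excludes fixed incomplete batches. For $\nu_k\asymp k^{-s}$ it requires $s>1-\gamma$, which is four times the threshold in Corollary 4.1.

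**Remark 4.2** (Scope). For a prescribed schedule with $a>a_*$, we prove statements 1–3 only on $\mathcal T$. By Proposition 3.1, this event contains every run with $\|g^k\|_F=o(k^\gamma)$. In particular it contains the runs with bounded gradients considered in [1]. On the other hand, [1] does not require $\rho_1^2<\rho_2$, a polynomial bound on the steps, or monotone batch sizes.

Our thresholds are not optimized and may be conservative. The constant $C_*$ depends on $\delta$. The fourth power of $\nu_k$ uses the position of $\delta$ under the square root, whereas [9, 11] place it outside.

## 5. Sharpness of the results

Let $p\ge3$, let $n$ be a multiple of $p$, and let each unit vector $e_1,\dots,e_p$ occur $n/p$ times among the pixels.

**Theorem 5.1** (Matching lower bound). *For these data, sample with replacement and suppose the assumptions of Theorem 4.1 hold. There are structural constants $b_*,c_*>0$ with the following property. If $\lim_kb_k\ge b_*$, then almost surely on $\mathcal T$ there is a finite $\Xi'$ such that, for all $N$,*

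$$\sum_{k=0}^N\tau_k\|\nabla\varphi(Q^k)\|_F^2\ge c_*(1-\rho_2)^2\sum_{k=0}^N\frac{\tau_k}{b_k^4}-\Xi'.$$

*Proof.* Condition on an initial history, as in Section 4. The $(i,l)$ entry of a single-pixel gradient of $h$ equals $p(\nabla h)_{il}$ with probability $1/p$, and is zero otherwise. For batch size $b$, the noise in this entry therefore has third moment

$$\mathbb E\xi^3=(p-1)(p-2)(\nabla h)_{il}^3\,b^{-2}.$$

Since $\rho_2>\rho_1^2$, we also have

$$\sum_j\alpha_j\beta_j\ge\frac{\kappa(1-\rho_1)}{1-\rho_1\rho_2}\ge\frac{\kappa(1-\rho_1)}{1-\rho_1^3}\ge\frac\kappa3.$$

For large $k$, the point $Q^{k'}$ lies in the compact set $\{V\le V_*+1\}$. Apply (4.2) as in the proof of Proposition 4.1, and pair it with $\nabla h=\nabla h(Q^{k'})$. All batch sizes involved are at most $b_k$, so

$$\langle\nabla h,F^k\rangle\le C_0\|\bar g^k\|_F-c_0\kappa\nu_k^2\sum_{i,l}(\nabla h)_{il}^4+C_0\kappa\nu_{k'}^{5/2}+C\eta_k.$$

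At a stationary point, $\nabla h=\mu Q^{-\top}\ne0$. Hence $\sum_{i,l}(\nabla h)_{il}^4+\|\nabla\varphi\|_F\ge c_0$ on the compact set. If $b_*$ is large, it follows that, for all large $k$,

$$c_0\kappa\nu_k^2\le C_0\|\bar g^k\|_F-\langle\nabla h,F^k\rangle+C(\eta_k+\nu_{k'}-\nu_k). \tag{5.1}$$

By (4.10) with $\Phi=h$, the partial sums of $\tau_k\langle\nabla h,F^k\rangle$ are bounded. By summation by parts, they remain bounded when the terms are multiplied by the monotone weights $\nu_k^2$. Multiply (5.1) by $\kappa\tau_k\nu_k^2$, sum, and use (4.3). For a finite random $\Xi''$, this gives

$$c_0\kappa^2\sum_{k=k_1}^N\tau_k\nu_k^4\le\Xi''+C_0\sum_{k=k_1}^N\tau_k\kappa\nu_k^2\|\bar g^k\|_F.$$

Apply Young's inequality, and replace $\bar g^k$ by $\nabla\varphi(Q^k)$ as in Step 3 of Theorem 4.1. $\square$

In the setting of Theorem 5.1, the two bounds give exact criteria, almost surely on $\mathcal T$. The series $\sum\tau_k\|\nabla\varphi(Q^k)\|_F^2$ converges if and only if $\sum\tau_k/b_k^4<\infty$. The gradient tends to zero if and only if $b_k\to\infty$.

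**Remark 5.1** (Some restriction on the steps is necessary). For the same data, take full batches, $\mu<2/p$ and $Q^0=2I$. Then $g^0=(1/p-\mu/2)I$, so $d^0$ is a positive multiple of $I$. One value of $\tau_0$ gives $Q^1=0$. Hence stability cannot hold for every schedule allowed by Assumption 2.1.

## 6. Conclusions

Under Assumptions 2.1, 4.1 and 4.2, SADAM almost surely stays in a compact set of nonsingular matrices, both for small steps and for almost every sequence of decay exponents at any scale. In these regimes no tracking assumption is needed. The sampling error is governed by $(1-\rho_2)^2\sum\tau_k/b_k^4$, and this order cannot be improved in general. We have not determined whether the unperturbed schedule $\tau_0/(k+1)^\gamma$ is stable for almost every large $\tau_0$.
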